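# Exact Rates for Stochastic Approximation with Time-Inhomogeneous Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Chandak, Moulines, Borkar and Bambos (2026) analyze online Q-learning through a concentration bound for contractive stochastic approximation (SA). In their framework mixing slows down, the contraction weakens, and the transition kernel depends on both time and the iterate. We determine how far this bound can be improved. For all values of its four exponents, we find the worst-case rate of SA up to a logarithm, and hence the exact region of convergence. We also find the minimax rate over all algorithms that observe only the noisy updates. In the basic case, where hitting times grow as $n^{\kappa_1}$, the earlier proof covers $\kappa_1<1/8$. We show that suitably tuned SA converges exactly when $\kappa_1<1/4$, and that the fixed point can be learned exactly when $\kappa_1<1/3$. The main construction is a pair of seven-state chains that have different fixed points and produce identically distributed observations.

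## 1 Introduction

Stochastic approximation is a standard tool for analyzing reinforcement learning algorithms. When such an algorithm explores less over time, the Markov chain driving it degenerates: some states become rare, hitting times grow, and the averaged update contracts more weakly.

Singh et al. [1] introduced an SA framework that allows all of this, and used it to bound the regret of online Q-learning. The framework has four exponents:

- the stepsize is of order $n^{a-1}$;
- hitting times and the inverse contraction gap grow at most as $n^{\kappa_1}$;
- the kernel moves by $O(n^{\kappa_2-1})$ per step;
- the kernel is $\tilde O(n^{\kappa_3})$-Lipschitz in the iterate.

Under conditions that include $2a+6\kappa_1+3\kappa_3<1$, their Theorem 2.1 bounds the error by

$$\tilde O\big(n^{-1/2+2\kappa_1+\max\{a+\kappa_3,\kappa_2\}}\big).\tag{1}$$

In this work, we ask which of these losses are real. The fixed point does not move in this framework, since every frozen kernel yields the same one. It is therefore natural to suspect that $\kappa_2$ and $\kappa_3$ are artifacts of the Poisson equation method. We show that both are real, and that the loss from $\kappa_2$ is information-theoretic.

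### 1.1 Main contributions

Define

$$r_1=\frac{1-a-3\kappa_1}{2},\qquad r_2=1-3\kappa_1-\kappa_2,\qquad r_3=1-a-3\kappa_1-\kappa_3,$$

and let $r=\min\{r_1,r_2,r_3\}$.

**Exact Rate of SA.** If $a\ge\kappa_1$, $r>0$ and the stepsize constant is large enough, the worst-case error of SA is $\tilde\Theta(n^{-r})$. If $a<\kappa_1$ or $r\le0$, SA can fail to converge.

**Minimax Rate.** The best worst-case error of any algorithm that sees the noisy updates is $\tilde\Theta(n^{-r^\star})$, where

$$r^\star=\max\Big\{0,\ \min\Big\{\frac{1-3\kappa_1}{2},\ 1-3\kappa_1-\kappa_2\Big\}\Big\}.$$

Thus another algorithm can remove the dependence on $\kappa_3$, but none can remove the dependence on $\kappa_2$. For $\kappa_2=\kappa_3=0$ the results compare as follows.

| | Error exponent | Range |
|---|---|---|
| Bound of [1], with $a=\kappa_1$ | $1/2-3\kappa_1$ | $\kappa_1<1/8$ |
| SA with the best $a$ (exact) | $1/2-2\kappa_1$ | $\kappa_1<1/4$ |
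| Best algorithm (exact) | $1/2-3\kappa_1/2$ | $\kappa_1<1/3$ |

**Indistinguishable Chains.** We construct a kernel with hitting time $\tau$ that moves by $\nu$ per step. Its motion shifts a stationary mean by order $\tau^2\nu$ and leaves the law of the observations unchanged. The same construction works when the motion is driven by the iterate.

### 1.2 Past works

The Poisson equation method goes back to Métivier and Priouret [2]. Chandak et al. [3] prove concentration for iterate-dependent kernels under uniform mixing and contraction. Li, Luo and Zhang [4] give conditions under which kernel adaptation does not change the leading order of the mean-square error. Allmeier and Gast [5] compute the first-order bias for a constant stepsize and a fixed family of kernels. Khodadadian [6] proves upper and lower bounds for tracking an affine fixed point that itself moves. The closest work is [1], and we know of no earlier lower bounds for its framework.

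Our upper bound for SA uses the noise-averaging sequence of [1]. The lower bound with exponent $r_1$ uses the overestimation bias of a maximum, which also underlies the Q-learning lower bound of Li et al. [7]. The seven-state chain combines two known ideas. Slowly cycled transition rates can pump a current [8, 9], and hidden Markov models related by suitable linear maps have the same output law [10].

The minimax algorithm follows the centerpoint methods of Chen, Li and Yannakakis [11] and Haslebacher et al. [12], which treat noiseless $\ell_p$ contractions. To handle noise and arbitrary norms, we eliminate pairs of candidates using a voting theorem of Greenberg [13].

### 1.3 Outline and notation

Section 2 gives the framework and the upper bound. Section 3 gives the lower bounds and the minimax rate, and Section 4 discusses Q-learning. All theorems are proved in the appendices.

We write $\|\cdot\|$ for the given norm on $\mathbb R^d$ and $|\cdot|$ for the Euclidean norm. For a matrix, $\|P\|$ is the largest absolute row sum. Constants $c,C$, and those hidden in $\lesssim$, may depend on the dimension, the exponents, and the parameters $\beta,\mathfrak c$ below. In lower bounds they may also depend on the starting time $n_0$.

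## 2 Concentration bounds for stochastic approximation

We index time by $n\ge n_0$, so our $n$ is the $n+n_0$ of [1]. At time $n$, the point $x_n$ produces the observation $Z_{n+1}=F(x_n,y_n)+M_{n+1}$. The SA iteration is

$$x_{n+1}=x_n+\beta_n(Z_{n+1}-x_n),\qquad \beta_n=\beta n^{a-1},\quad a\in[0,1).\tag{2}$$

We assume $2/n\le\beta_n\le1/2$ for all $n\ge n_0$. This holds for large $n_0$, provided that $\beta\ge2$ when $a=0$. Fix $\kappa_1,\kappa_2,\kappa_3\in[0,1]$ and $\mathfrak c\ge1$.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact, convex and contained in the ball of radius $\mathfrak c$. The set $\mathcal Y$ is finite, and each $F(\cdot,i):\mathcal X\to\mathcal X$ is $\mathfrak c$-Lipschitz. With $\mathcal F_n$ the history up to $(x_n,y_n)$,

$$Z_{n+1}\in\mathcal X,\qquad \mathbb E[M_{n+1}\mid\mathcal F_n]=0,\qquad \mathbb P(y_{n+1}=j\mid\mathcal F_n)=P_{n,x_n}(y_n,j).$$

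**Assumption 2.** Each $P_{n,x}$ is irreducible, with stationary law $\mu_{n,x}$. Under it, the expected hitting time of a fixed state $i^\star$ is at most $\mathfrak c n^{\kappa_1}$ from every state.

**Assumption 3.** Each map $\bar F_{n,w}=\sum_i\mu_{n,w}(i)F(\cdot,i)$ is $(1-g_n)$-Lipschitz, where $g_n=n^{-\kappa_1}/\mathfrak c$. All these maps have the same fixed point $x^\star$.

**Assumption 4.** For all $n,x,x'$,

$$\|P_{n+1,x}-P_{n,x}\|\le\mathfrak c n^{\kappa_2-1},\qquad \|P_{n,x}-P_{n,x'}\|\le\mathfrak c n^{\kappa_3}\log n\,\|x-x'\|.$$

Let $\mathcal P(\kappa)=\mathcal P(\kappa_1,\kappa_2,\kappa_3)$ be the class of such instances, with arbitrary norm and initial condition.

The assumptions of [1] imply these, except that [1] assumes $x_n\in\mathcal X$ and bounded noise in place of convexity and $Z_{n+1}\in\mathcal X$. The proof of Theorem 2.1 uses only that weaker form. Conversely, [1] ties the hitting time and the contraction gap to the smallest stationary probability. All our hard instances satisfy this additional requirement.

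### 2.1 Concentration bound

**Theorem 2.1.** Suppose that $r>0$, $a\ge\kappa_1$ and $\beta n_0^{a-\kappa_1}\ge2\mathfrak c$. For every instance in $\mathcal P(\kappa)$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\|x_n-x^\star\|\le \frac{C\big(\log n+\sqrt{\log(1/\delta)}\big)+n_0^r\|x_{n_0}-x^\star\|}{n^r}\qquad\text{for all }n\ge n_0.$$

In particular, $x_n\to x^\star$ almost surely.

**Remark 1.** Let $\tau$ be the hitting time, $g$ the contraction gap, $\nu$ the change of the kernel per step, and $L$ its Lipschitz constant. The exponents $r_1,r_2,r_3$ correspond to the three terms

$$\frac{\sqrt{\beta_n\tau}}{g},\qquad\frac{\tau^2\nu}{g},\qquad\frac{\tau^2L\beta_n}{g}.$$

The rate is strictly faster than (1) unless all four exponents vanish.

## 3 Lower bounds and the minimax rate

From now on, $\mathfrak c$ is at least a suitable absolute constant.

### 3.1 Stochastic approximation

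Let $r_{\rm SA}=\max\{r,0\}$ if $a\ge\kappa_1$, and let $r_{\rm SA}=0$ otherwise.

**Theorem 3.1.** Fix $d\ge2$, $a$, $\beta$ and $\kappa$, and let $n_0$ be sufficiently large. For all large $N$, iteration (2) satisfies

$$\sup_{\mathcal P(\kappa)}\mathbb E\|x_N-x^\star\|\ge cN^{-r_{\rm SA}}.$$

If $r_{\rm SA}=0$, there is an instance on which $x_n$ does not converge to $x^\star$ in probability.

**Remark 2.** The best stepsize exponent is $a=\kappa_1$. Some stepsize of the form (2) gives convergence on the whole class if and only if

$$4\kappa_1+\kappa_3<1\quad\text{and}\quad 3\kappa_1+\kappa_2<1.$$

### 3.2 Arbitrary algorithms

An *algorithm* chooses each $x_n\in\mathcal X$ using its past observations and independent randomness, and outputs $\hat x_N$ at time $N$. It knows $\mathcal X$, the norm, $\mathfrak c$, $\kappa$ and $N$. It does not see $y_n$.

**Theorem 3.2.** For every $d\ge1$, every $\kappa$ and all large $N$,

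$$cN^{-r^\star}\le\inf_{\text{algorithms}}\ \sup_{\mathcal P(\kappa)}\mathbb E\|\hat x_N-x^\star\|\le CN^{-r^\star}\log N.$$

The main lower-bound construction works as follows. The chain alternates between long sojourns that push the iterate down and long sojourns that push it up. The fixed point is half the difference of their mean lengths under the frozen kernel.

An upward sojourn has a hidden state whose distribution rotates at angular speed $\omega$. We choose the exit probabilities so that this rotating distribution always exits with probability exactly $1/\tau$. Freezing the kernel displaces the hidden distribution by order $\tau\omega$, and so changes the mean sojourn length by order $\tau^2\omega$. The rotation only involves transition probabilities of order $1/\tau$, so the kernel moves by just $\omega/\tau$ per step.

## 4 Consequences for online Q-learning

**The stepsize condition.** Theorem 2.1 of [1] is stated in a form that allows $a=0<\kappa_1$, although its proof treats only $a\ge\kappa_1$. Theorem 3.1 shows that this restriction is necessary.

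It is also needed in their Theorem 4.1, on Boltzmann Q-learning with $\beta_n=\beta/n$ and temperature $1/(\mathfrak b\log n)$. Take one state and two actions with rewards $1$ and $0$, and start at $Q^\star+(0,1/2)$. The first coordinate never changes, and action 2 has probability at most $n^{-\mathfrak b/2}$. Hence $\sum_n\beta_n\mathbf 1\{a_n=2\}<\infty$ almost surely. The error in the second coordinate then converges to $\frac12\prod_n(1-\beta_n\mathbf 1\{a_n=2\})>0$.

**The limit of the method.** The near-$N^{9/10}$ regret bound of [1] charges each step for the exploration probability $n^{-\kappa_1}$ and for the SA error. We always have $\min\{\kappa_1,r_{\rm SA}\}\le1/6$, with equality when all four exponents equal $1/6$. An argument of this form that relies only on a bound valid for all of $\mathcal P(\kappa)$ therefore cannot go below $N^{5/6}$.

## 5 Conclusion

We found the worst-case rate of SA and the minimax rate in the time-inhomogeneous framework of [1], each up to a logarithm. Both kernel-variation terms produced by the Poisson equation are attained, even though the fixed point never moves.

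**Limitations and Future Directions.** Our lower bounds concern the SA framework and are not regret lower bounds for Q-learning, which has more structure. The minimax algorithm is not computationally efficient, and its constants depend on $d$. The lower bound with exponent $r_1$ uses a non-Euclidean norm, while the other examples are scalar. The minimax rate for algorithms that also observe $y_n$ remains open.

## A Organization of the appendix

Appendix B proves Theorem 2.1. Appendix C gives the example for $r_1$ and for $a<\kappa_1$. Appendix D constructs the seven-state chain and completes all the lower bounds. Appendix E gives the minimax algorithm.

## B Proof of the concentration bound

### B.1 The Poisson equation

For $f:\mathcal Y\to\mathbb R^d$, write $\|f\|=\max_i\|f(i)\|$.

**Lemma B.1.** Let $P,P'$ be irreducible kernels with stationary laws $\mu,\mu'$, whose expected hitting times of $i^\star$ are at most $T$. Let $H$ solve $H-PH=f-\mu f$ with $H(i^\star)=0$, and define $H'$ similarly from $P',f'$. Then

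$$\|H\|\le2T\|f\|,\qquad \|H-H'\|\le4T^2\|f\|\,\|P-P'\|+2T\|f-f'\|.$$

*Proof.* Let $\tilde P$ be $P$ with the row and column of $i^\star$ deleted, and let $A=(I-\tilde P)^{-1}$. The row sums of $A$ are expected hitting times, so $\|A\|\le T$. Off $i^\star$ we have $H=A(f-\mu f)$, which gives the first bound.

Next, $\mu'f-\mu f=\mu'(P'-P)H$ and $A'-A=A'(\tilde P'-\tilde P)A$. The second bound follows by substituting these into

$$H'-H=(A'-A)(f-\mu f)+A'\big[(f'-f)-\mu'(f'-f)-(\mu'f-\mu f)\big].\qquad\square$$

The identity for $\mu'f-\mu f$ also shows that the stationary-sensitivity assumption of [1] follows from its hitting-time assumption.

### B.2 Weighted sums of the noise

Let $\xi_i=Z_{i+1}-\bar F_{i,x_i}(x_i)$. The next lemma holds for any adapted choice of the points $x_i$.

**Lemma B.2.** Let $0\le w_m\le\dots\le w_{n-1}=\bar w$ be deterministic weights with sum at most one. Suppose that $\|x_{i+1}-x_i\|\le\Lambda_i$ for $m\le i<n-1$, where the $\Lambda_i\ge0$ are deterministic. Put

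$$E_i=i^{2\kappa_1}\big(i^{\kappa_2-1}+\Lambda_i i^{\kappa_3}\log i\big).$$

With probability at least $1-\delta$,

$$\Big\|\sum_{i=m}^{n-1}w_i\xi_i\Big\|\lesssim\sqrt{\bar w n^{\kappa_1}\log(6d/\delta)}+\sum_{i=m}^{n-1}w_iE_i.$$

*Proof.* Put $\tau=n^{\kappa_1}$ and $\ell=\log(6d/\delta)$. Since $\xi_i$ is bounded, we may assume $\bar w\tau\ell\le1$.

Let $H_{i,x}$ solve the Poisson equation for $P_{i,x}$ and $F(x,\cdot)$. Set $h_i=H_{i,x_i}(y_i)$ for $i<n$, and $h_n=H_{n-1,x_{n-1}}(y_n)$. Apply a linear functional of norm at most one to all vectors, keeping the same notation. The Poisson equation and Lemma B.1 give

$$|h_i|\le C\tau,\qquad\mathbb E[\xi_i+h_{i+1}\mid\mathcal F_i]\le h_i+CE_i.$$

Take $\lambda=c\sqrt{\ell/(\bar w\tau)}$, $t_i=\lambda w_i$ and $t_n=t_{n-1}$. For small $c$ we have $|t_ih_i|\le1/2$ and $|t_i\xi_i|\le1$. Expanding the exponential gives

$$e^{t_i\xi_i}(1+t_{i+1}h_{i+1})\le1+t_i(\xi_i+h_{i+1})+C\tau(t_{i+1}-t_i+t_it_{i+1}).$$

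Hence $\Phi_i=(1+t_ih_i)\exp\big(\sum_{j=m}^{i-1}t_j\xi_j\big)$ satisfies

$$\mathbb E[\Phi_{i+1}\mid\mathcal F_i]\le\Phi_i\exp\big(Ct_iE_i+C\tau(t_{i+1}-t_i+t_it_{i+1})\big).$$

Iterating yields

$$\mathbb E\exp\Big(\lambda\sum w_i\xi_i\Big)\le3\exp\Big(C\lambda\sum w_iE_i+C\tau\bar w(\lambda+\lambda^2)\Big).$$

The last term in the exponent is $O(\ell)$. Markov's inequality therefore gives the claimed bound for this functional, with failure probability $3e^{-\ell}=\delta/(2d)$. A union bound over the $2d$ signed coordinate functionals of an Auerbach basis completes the proof. $\square$

### B.3 Proof of Theorem 2.1

We use the following fact. Let $2/n\le\gamma_n\le1$, let $p\in[0,1]$, and let $L_n\ge0$ be nondecreasing. For nonnegative $u_n$,

$$u_{n+1}\le(1-\gamma_n)u_n+\gamma_nL_nn^{-p}\quad\Longrightarrow\quad u_n\le(2L_n+n_0^pu_{n_0})n^{-p}.\tag{3}$$

This follows by induction from $(1-\gamma_n/2)n^{-p}\le(n+1)^{-p}$.

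Define

$$w_{i,n}=\beta_i\prod_{j=i+1}^{n-1}(1-\beta_j),\qquad U_n=\sum_{i=n_0}^{n-1}w_{i,n}\xi_i.$$

The weights have sum at most one. They increase in $i$, because $\beta_{i+1}/\beta_i\ge i/(i+1)\ge1-\beta_{i+1}$.

With $\Lambda_i=2\mathfrak c\beta_i$ we have $E_i\lesssim i^{-r-\kappa_1}\log i$, where $0<r+\kappa_1\le1/2$. By (3), $\sum_iw_{i,n}E_i\lesssim n^{-r-\kappa_1}\log n$. Also $\sqrt{\beta_{n-1}n^{\kappa_1}}\lesssim n^{-r-\kappa_1}$. Apply Lemma B.2 at each $n$ with failure probability $\delta/n^2$. With probability at least $1-\delta$,

$$\|U_n\|/g_n\le C\big(\log n+\sqrt{\log(1/\delta)}\big)n^{-r}\qquad\text{for all }n.\tag{4}$$

The sequence $z_n=x_n-U_n$ satisfies $z_{n+1}=(1-\beta_n)z_n+\beta_n\bar F_{n,x_n}(x_n)$. By Assumption 3,

$$\|z_{n+1}-x^\star\|\le(1-\beta_ng_n)\|z_n-x^\star\|+\beta_n\|U_n\|.\tag{5}$$

The hypotheses give $\beta_ng_n\ge2/n$, so (3), (4) and (5) prove the bound. Letting $\delta\to0$ gives almost sure convergence. $\square$

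We record one further consequence. Inequalities (4) and (5) need only $r>0$, and their constants do not depend on $n_0$. If $x_{n_0}=x^\star$, then (5) gives $\sup_n\|x_n-x^\star\|\le2\sup_n\|U_n\|/g_n$. Hence, for large $n_0$,

$$\mathbb P\Big(\sup_n\|x_n-x^\star\|\le1/4\Big)\ge1/2.\tag{6}$$

## C The lower bound from fluctuations

**Proposition C.1.** There is a two-dimensional instance in $\mathcal P(\kappa_1,0,0)$ with the following properties.

1. If $a<\kappa_1$, then $\inf_n\mathbb E\|x_n-x^\star\|>0$.
2. If $a\ge\kappa_1$ and $r_1\ge0$, then $\mathbb E\|x_N-x^\star\|\ge cN^{-r_1}$ for all large $N$.

*Proof.* Let $\mathcal Y=\{0,1,-1\}$ and $\varepsilon_n=n^{-\kappa_1}/20$. From every state, the chain goes to $0$ with probability $\varepsilon_n$. Otherwise it stays in place if it is at $\pm1$, and moves to a uniform sign if it is at $0$. The smallest stationary mass is $\mu(0)=\varepsilon_n$, and the expected hitting time of $0$ is at most $1/\varepsilon_n$.

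Equip $\mathcal X=[0,1]\times[-1,1]$ with the $\ell_1$ norm, which in the plane is isometric to $\ell_\infty$. Set $M_n=0$ and

$$F((A,B),0)=(0,0),\qquad F((A,B),\pm1)=(\min\{A+|B|,1\},\pm1).$$

The averaged map is $((1-\varepsilon_n)\min\{A+|B|,1\},0)$, so the assumptions hold with $x^\star=0$.

Start at $x_{n_0}=(1,0)$ and $y_{n_0}=0$. Write $x_n=(A_n,B_n)$ and $m_n=\mathbb EA_n$. For $n>n_0$ the event $\{y_n=0\}$ is independent of $x_n$, so

$$m_{n+1}=(1-\beta_n\varepsilon_{n-1})m_n+\beta_n(1-\varepsilon_{n-1})\mathbb E\min\{|B_n|,1-A_n\}.\tag{7}$$

If $a<\kappa_1$, then $\sum_n\beta_n\varepsilon_{n-1}<\infty$. This proves part 1.

For part 2, put $\sigma_n=\sqrt{\beta_n/\varepsilon_n}$, so that $\sigma_n/\varepsilon_n\asymp n^{-r_1}\le1$. We have $B_n=\sum_iw_{i,n}y_i$. For large $n$, the last $\ell=\lfloor1/\beta_n\rfloor\le n/2$ weights are each at least $\beta_n/16$. The expected number of zeros among the corresponding $y_i$ is at most $3\varepsilon_n\ell$. With probability at least $1/2$, there are at most $6\varepsilon_n\ell\le0.3\ell$ such zeros.

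On this event, the nonzero terms in this window carry total weight at least $c$. They form at most $1+6\varepsilon_n\ell\lesssim\sigma_n^{-2}$ runs. Given all the times at which $y_i=0$, the signs of the runs are independent and uniform. By Cauchy–Schwarz, $B_n$ is then a Rademacher sum of variance at least $c\sigma_n^2$. The fourth moment of such a sum is at most three times its squared variance, so the Paley–Zygmund inequality gives

$$\mathbb P(|B_n|\ge c\sigma_n)\ge3/32.$$

Decrease $c$ so that $c\sigma_n\le1/2$. Since $\mathbb P(A_n>1/2)\le2m_n$, the expectation in (7) is at least $c\sigma_n(3/32-2m_n)$. Using $\sigma_n\lesssim\varepsilon_n$, we obtain

$$m_{n+1}\ge(1-C\beta_n\varepsilon_n)m_n+c\beta_n\sigma_n.$$

Iterate this over the last $\lfloor c'/(\beta_N\varepsilon_N)\rfloor$ steps before $N$. For small $c'$ there are at most $N/2$ of them, because $a\ge\kappa_1$. The result is $m_N\gtrsim\sigma_N/\varepsilon_N\asymp N^{-r_1}$. $\square$

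## D Lower bounds from indistinguishable chains

### D.1 The seven-state chain

Let $\mathcal Y=\{0,-,+_1,\dots,+_5\}$, $\mathcal X=[-1,1]$ and $M_n=0$. With $\phi(x)=\min\{1/2,1-|x|\}$, set

$$F(x,0)=0,\qquad F(x,-)=x-\phi(x),\qquad F(x,+_j)=x+\phi(x).$$

The *label* of a state is $0$, $-$ or $+$. The observation depends on the state only through its label.

Let $e_1,\dots,e_5\in\mathbb R^4$ be the vertices of a regular simplex centered at the origin, with $|e_j|=2$. Then $\sum_je_j=0$ and $\frac15\sum_je_je_j^\top=I$. For $|v|\le1/10$, the probability vector

$$\pi_v(j)=\frac{1+\langle v,e_j\rangle}{5}$$

satisfies $\sum_j\pi_v(j)e_j=v$.

Take $\tau\ge20$ and $h,b\ge0$ with $h+b=2\Delta\le1/2$. Take vectors $v,v^+,v^-$ of length at most $1/20$ with $|v^\pm-v|\le1/(20\tau)$. Define

$$u=v+(\tau-1)(v^+-v),\qquad s=\Big(1-\frac1\tau\Big)(v^+-v)+\frac1\tau(v^--v),$$

$$G=\tau^2s+h(u-2v),\qquad \rho=-\frac{2hG}{|G|^2},$$

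with $\rho=0$ if $h=0$. We require

$$h\le\tau^2|s|/40.\tag{8}$$

Then $|u|\le1/10$, $|G|\ge\tau^2|s|/2$ and $|\rho|\le1/10$. The nonzero transition probabilities are

$$P(0,-)=1,\qquad P(-,-)=1-\frac1{\tau-b},\qquad P(-,+_j)=\frac{\pi_{v^-}(j)}{\tau-b},$$

$$P(+_i,0)=\frac{1+\langle\rho,e_i-v\rangle}{\tau},$$

$$P(+_i,+_j)=\Big(1-\frac2\tau\Big)\mathbf 1\{i=j\}+\frac1\tau\Big(\pi_u(j)-\frac{\langle\rho,e_i-v\rangle}5\Big).$$

Each row sums to one. These entries are positive, since $|\langle u,e_j\rangle|\le0.2$ and $|\langle\rho,e_i-v\rangle|\le0.21$.

**Lemma D.1 (Frozen chain).** The expected hitting time of $0$ is at most $3\tau$. The smallest stationary mass is $\mu(0)=1/(1+2\tau+h-b)$. The averaged map is $(1-\mu(0)/2)$-Lipschitz and has fixed point $\Delta$.

*Proof.* The hitting-time bound follows from $P(+_i,0)\ge1/(2\tau)$.

Let $J=\mu(0)$, $m=\sum_j\mu(+_j)$ and $z=\sum_j\mu(+_j)e_j$. The balance equations at $-$ and at $0$ give

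$$\mu(-)=(\tau-b)J,\qquad \tau J=m+\langle\rho,z-mv\rangle.$$

Multiply the balance equation at $+_j$ by $e_j$ and sum over $j$. This gives $2z=mu+\tau Jv^-$. Therefore $T=m/J$ solves

$$2(\tau-T)=\langle\rho,\ T(u-2v)+\tau v^-\rangle.$$

This linear equation has a unique solution, since $|\langle\rho,u-2v\rangle|<2$. At $T=\tau+h$ its right side equals $\langle\rho,G\rangle=-2h$. Hence $m=(\tau+h)J$, and normalization gives the value of $J$.

The flow into $+_j$ is at least $0.16J$, and the probability of leaving $+_j$ is at most $2/\tau$. Thus $\mu(+_j)\ge0.08\tau J\ge J$. Finally,

$$\bar F(x)=(1-J)x+2\Delta J\phi(x).$$

The remaining claims follow because $\phi$ is $1$-Lipschitz, $2\Delta\le1/2$ and $\phi(\Delta)=1/2$. $\square$

### D.2 The law of the observations

Fix $\Delta$ and functions $v_n:\mathcal X\to\mathbb R^4$ and $h_n:\mathcal X\to[0,2\Delta]$. Define $P_{n,x}$ as above with

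$$\tau=\tau_n=20n^{\kappa_1},\qquad v=v_n(x),\qquad v^\pm=v_{n+1}(x\pm\beta_n\phi(x)),$$

$$h=h_n(x),\qquad b=b_n(x)=2\Delta-h_n(x).$$

Start at $y_{n_0}=0$, and start SA at $x_{n_0}=0$. The *null instance* is the one with $v_n\equiv0$ and $\Delta=0$. It belongs to $\mathcal P(\kappa_1,0,0)$.

**Lemma D.2 (Moving chain).** Suppose that the points $x_n$ follow (2), or that they are chosen by any algorithm and each $v_n$ is constant in $x$. Given the past labels, the label moves from $0$ to $-$ with probability one. It moves from $-$ to $+$ with probability $1/(\tau_n-b_n(x_n))$, and from $+$ to $0$ with probability $1/\tau_n$. Otherwise it stays the same.

*Proof.* Since $(\tau-2)v+u=(\tau-1)v^+$, we have

$$\sum_i\pi_v(i)P(+_i,0)=\frac1\tau,\qquad\sum_i\pi_v(i)P(+_i,+_j)=\Big(1-\frac1\tau\Big)\pi_{v^+}(j).\tag{9}$$

Condition on the algorithm's internal randomness, so that $x_n$ is a function of the earlier labels. We claim that, given the labels up to time $n$ with the last one equal to $+$, the hidden index has law $\pi_{v_n(x_n)}$.

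After a move from $-$ to $+$, the index has law $\pi_{v^-}$, and $v^-=v_{n+1}(x_{n+1})$. After a move from $+$ to $+$, it has law $\pi_{v^+}$ by induction and (9), and $v^+=v_{n+1}(x_{n+1})$. This proves the claim. The first identity in (9) now gives the exit probability from $+$. The other transitions are immediate. $\square$

Thus the fixed point depends on $h+b$, while the law of the observations depends only on $b$.

### D.3 Regularity of the kernel

Call a family $f_n(x)$ *regular* if, with absolute constants,

$$|f_n(x)|\le C,\qquad|f_{n+1}(x)-f_n(x)|\le Cn^{\kappa_1+\kappa_2-1},\qquad|f_n(x)-f_n(x')|\le Cn^{\kappa_1+\kappa_3}|x-x'|.$$

Sums, products and fixed Lipschitz functions of regular families are regular. So is any multiple of $n^{-p}$, $p\in[0,3]$, that is bounded by an absolute constant for $n\ge n_0$.

Let $\psi(t)=\min\{1,\max\{2-t,0\}\}$. Let $\Psi(x)$ be either $1$ or $\psi(4|x|)$.

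**Lemma D.3.** Let $\omega_n=c_1n^{-2\kappa_1-q}$ with $c_1\in(0,1]$ and $q\in[0,1]$. Suppose that:

- **(R1)** $|v_n|\le1/20$ and $|v^\pm-v|\le1/(20\tau_n)$;
- **(R2)** $v$ and $(v^\pm-v)/\omega_n$ are regular;
- **(R3)** $|s|\ge\omega_n/200$ wherever $\Psi(x)>0$.

Set

$$\Delta=c_1N^{-q}/80,\qquad h_n(x)=2\Delta\,\psi(n/N)\Psi(x).$$

The resulting instance belongs to $\mathcal P(\kappa)$ and has $x^\star=\Delta$. If $q=0$, the same holds with the factor $\psi(n/N)$ omitted, and we omit it in that case.

*Proof.* The family

$$\lambda=\frac{h}{\tau_n^2\omega_n}=\frac{(n/N)^q\psi(n/N)\Psi(x)}{16000}$$

is regular and at most $1/8000$. Together with (R3), this gives (8). Lemma D.1 then gives Assumptions 2 and 3, and Assumption 1 is clear.

By (R2), the families $v^-$, $u$ and $\hat G=s/\omega_n+\lambda(u-2v)$ are regular. Wherever $h>0$ we have $|\hat G|\ge1/400$. Hence

$$\rho=-\frac{2\lambda\hat G}{\max\{|\hat G|^2,400^{-2}\}}$$

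is regular. The family $b$ is regular as well. Every nonconstant off-diagonal entry of $P_{n,x}$ is therefore a regular family divided by $\tau_n$. This gives Assumption 4. $\square$

### D.4 Rotation driven by time

**Proposition D.4.** Suppose $r_2\ge0$. For every $N$ there is an instance in $\mathcal P(\kappa_1,\kappa_2,0)$ with $x^\star=N^{-r_2}/1600$ on which the observations of any algorithm up to time $N$ have the same law as on the null instance. If $r_2=0$, this instance does not depend on $N$.

*Proof.* Take $q=r_2$, $c_1=1/20$ and $\Psi=1$, so that $\omega_n=n^{\kappa_1+\kappa_2-1}/20\le1/\tau_n$. Identify $\mathbb R^4$ with $\mathbb C^2$, and set

$$v_n=\tfrac1{20}(e^{\mathrm i\theta_n},0),\qquad\theta_{n_0}=0,\quad\theta_{n+1}=\theta_n+\omega_n.$$

Then $s=v^\pm-v=(e^{\mathrm i\omega_n}-1)v_n$ has length between $\omega_n/40$ and $\omega_n/20$. This gives (R1) and (R3). Both $v_n$ and $(e^{\mathrm i\omega_n}-1)/\omega_n$ are regular, which gives (R2).

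Apply Lemma D.3. Since $b_n=0$ for $n\le N$, Lemma D.2 completes the proof. $\square$

### D.5 Rotation driven by the iterate

**Proposition D.5.** Suppose that $\kappa_3>0$, $r_3\ge0$ and $n_0$ is sufficiently large. For every $N$ there is an instance in $\mathcal P(\kappa_1,0,\kappa_3)$ with $x^\star=cN^{-r_3}$ on which the law of the SA trajectory up to time $N$ is within total variation distance $1/2$ of its law on the null instance. If $r_3=0$, this instance does not depend on $N$.

*Proof.* We use a phase proportional to $x$. Its frequency must grow with $n$, but changing it continuously would make the kernel vary too fast in time. We therefore fade between fixed frequencies in two orthogonal planes.

Let $c_2>0$ be a small absolute constant, and put

$$K(t)=\frac{c_2t^{\kappa_1+\kappa_3}}{1+\beta},\qquad\omega_n=K(n)\beta_n.$$

This has the form required in Lemma D.3, with $q=r_3$ and $c_1=c_2\beta/(1+\beta)$. Since $\kappa_3>0$, we may take $n_0$ so large that $1/(n\omega_n)\le c_2$ for all $n\ge n_0$.

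Let $\chi(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $\chi=0$ elsewhere. Let $f_0,f_1$ be the standard basis of $\mathbb C^2$. For real $t\ge n_0$, define

$$v_t(x)=\frac1{20}\sum_{k\in\mathbb Z}\chi(\log_2t-k)\,e^{\mathrm iK(2^k)x}f_{k\bmod2}.$$

At most two consecutive terms are nonzero. They are orthogonal, and their weights sum to one. Their frequencies are within a factor two of $K(t)$, since $\kappa_1+\kappa_3\le1$. Moreover, $\chi'$ is Lipschitz. With absolute constants, we therefore have

$$|v_t|\le\frac1{20},\qquad|\partial_xv_t|\ge\frac{K(t)}{60},\qquad|\partial_t^j\partial_x^lv_t|\le Ct^{-j}K(t)^l\quad(j+l\le2),\tag{10}$$

where the second time derivative exists almost everywhere. Now write

$$\frac{v^\pm-v}{\omega_n}=\frac{n[v_{n+1}(x)-v_n(x)]}{n\omega_n}\pm\phi(x)\int_0^1\frac{\partial_xv_{n+1}(x\pm t\beta_n\phi(x))}{K(n)}\,dt.$$

By (10), both terms are bounded, change by $O(1/n)$ per time step, and are $O(1+K(n))$-Lipschitz in $x$. The same is true of $v_n$. This gives (R2) with $\kappa_2=0$. It also gives (R1) for small $c_2$, since $\tau_n\omega_n\le20c_2$.

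For $|x|\le1/2$ we have $\phi(x)=1/2$, and the same formula yields

$$\frac{s}{\omega_n}=\frac12\Big(1-\frac2{\tau_n}\Big)\frac{\partial_xv_{n+1}(x)}{K(n)}+O(c_2).$$

The main term has length at least $0.9/120$. So for small $c_2$, (R3) holds with $\Psi(x)=\psi(4|x|)$, and Lemma D.3 applies.

In this instance $b_n(x)=0$ whenever $n\le N$ and $|x|\le1/4$. By Lemma D.2, every trajectory that stays in $[-1/4,1/4]$ up to time $N$ has the same probability as on the null instance. For $\mathcal P(\kappa_1,0,0)$ the exponent $r$ equals $r_1=(r_3+\kappa_3)/2>0$. By (6), applied to the null instance, these trajectories have total probability at least $1/2$. $\square$

### D.6 Proofs of Theorem 3.1 and the lower bound in Theorem 3.2

Suppose two scalar instances have fixed points $0$ and $\Delta$, and the laws of the data are within total variation distance $1/2$. Then every estimator satisfies

$$\mathbb E_0|\hat x|+\mathbb E_1|\hat x-\Delta|\ge\Delta/2.\tag{11}$$

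The class $\mathcal P(\kappa)$ grows with each $\kappa_i$, so we may decrease these exponents when proving a lower bound.

*The exponent $r_2$.* If $r_2<0$, replace $\kappa_1$ by $\min\{\kappa_1,1/3\}$ and then $\kappa_2$ by $1-3\kappa_1$. Proposition D.4 and (11) give the lower bound $cN^{-\max\{r_2,0\}}$ for every algorithm, including SA.

*Theorem 3.1.* The case $a<\kappa_1$ is Proposition C.1. For $a\ge\kappa_1$, that proposition gives $cN^{-\max\{r_1,0\}}$, after decreasing $\kappa_1$ to $(1-a)/3$ if $r_1<0$.

It remains to treat the case $r_1>0$ and $r_3<r_1$. Here $\kappa_3>0$, because $r_3=2r_1-\kappa_3$. If $r_3<0$, decrease $\kappa_3$ to $2r_1$. Proposition D.5 and (11) give $cN^{-\max\{r_3,0\}}$.

When $r_{\rm SA}=0$, the relevant instance or pair does not depend on $N$. One fixed instance then has expected error bounded below for infinitely many $N$. Since the iterates are bounded, this rules out convergence in probability.

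*Theorem 3.2.* It remains to prove the bound $cN^{-(1-3\kappa_1)/2}$ when $\kappa_1<1/3$. Compare the null instance with the instance $v_n\equiv0$, $h_n\equiv0$, $b_n\equiv2\Delta$, which also lies in $\mathcal P(\kappa_1,0,0)$. The two chains differ only in the probability of leaving $-$, which is $1/\tau_n$ in one and $1/(\tau_n-2\Delta)$ in the other.

We have $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$. The divergence between the two path laws is therefore at most

$$C\Delta^2\sum_{n\le N}\tau_n^{-3}\lesssim\Delta^2N^{1-3\kappa_1}.$$

Take $\Delta=cN^{-(1-3\kappa_1)/2}$ with $c$ small, and apply Pinsker's inequality and (11). $\square$

## E Proof of the upper bound in Theorem 3.2

The next lemma is a form of Greenberg's theorem [13]. We include a proof.

**Lemma E.1.** Let $f_1,\dots,f_m$ be convex functions on $\mathbb R^d$. There is $x\in\mathcal X$ such that, for every $y\in\mathcal X$, at most $dm/(d+1)$ indices satisfy $f_i(y)<f_i(x)$.

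*Proof.* Define

$$T(x)=\bigcap_{|I|>dm/(d+1)}\operatorname{conv}\bigcup_{i\in I}\partial f_i(x).$$

Any $d+1$ of these index sets have a common element, so $T(x)$ is nonempty by Helly's theorem. The map $T$ has compact convex values and a closed graph, and it is bounded on $\mathcal X$.

Let $\Pi$ be the Euclidean projection onto $\mathcal X$. Apply Kakutani's theorem to $(x,w)\mapsto\{\Pi(x-w)\}\times T(x)$ on the product of $\mathcal X$ and a large ball. We obtain $x\in\mathcal X$ and $w\in T(x)$ with $\langle w,y-x\rangle\ge0$ for all $y\in\mathcal X$.

If $f_i(y)<f_i(x)$, every subgradient of $f_i$ at $x$ has negative inner product with $y-x$. If this held for more than $dm/(d+1)$ indices, we would have $\langle w,y-x\rangle<0$, a contradiction. $\square$

We may assume $r^\star>0$. Let $J=\lceil2d(d+1)\log(3\mathfrak cN)\rceil$. Choose $J$ consecutive rounds inside $[N/2,N)$, each of length $\lfloor N/(3J)\rfloor$. In each round the algorithm holds one point $x$ fixed and averages its observations to obtain $\hat Z\in\mathcal X$.

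Apply Lemma B.2 to each round, with equal weights, $\Lambda_i=0$ and $\delta=N^{-2}$. Together with Assumption 3, it shows that with probability at least $1-1/N$, every round satisfies

$$\|\hat Z-x^\star\|\le(1-g_N)\|x-x^\star\|+\eta,\qquad\eta=CN^{-r^\star-\kappa_1}\log N\ge1/N.\tag{12}$$

The algorithm maintains a set of candidates, initially a $1/N$-net of $\mathcal X$ of size at most $(3\mathfrak cN)^d$. After each round, it keeps a candidate $z$ exactly when

$$\|\hat Z-z\|\le(1-g_N)\|x-z\|+3\eta.$$

On the event (12), the net point nearest to $x^\star$ is always kept.

Call a pair of current candidates *far* if $\|z-z'\|>6\eta/g_N$. To each far pair associate the convex function $f(x)=\|x-z\|+\|x-z'\|$. The algorithm chooses the point $x$ for the next round by applying Lemma E.1 to these functions. If both members of a far pair are kept, then

$$f(\hat Z)\le(1-g_N)f(x)+6\eta<f(x),$$

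because $f(x)\ge\|z-z'\|$. Each round therefore multiplies the number of far pairs by at most $d/(d+1)$, and after $J$ rounds none remain.

The algorithm outputs any remaining candidate, or an arbitrary point of $\mathcal X$ if there is none. On the event (12), its error is at most $6\eta/g_N+1/N\lesssim N^{-r^\star}\log N$. The complementary event adds at most $2\mathfrak c/N$ to the expected error. $\square$
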